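\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,tikz}

\newcommand{\MMCBI}{\textsc{max-MCBI}}
\newcommand{\MCBU}{\textsc{min-MCBU}}
\newcommand{\mcb}[1]{\mathcal{MCB}(#1)}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Ex}{\mathbb{E}}

\title{Minimizing the Union of Minimum Cycle Bases of Nested Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask how many distinct cycles are needed to give a minimum cycle basis to every graph of a nested sequence of simple unweighted graphs. For $n$ vertices and at most $m$ edges, $n\le m\le\binom n2$, the worst-case answer is $\Theta(n\log^2n+m\log n/\log(2m/n))$. It is $\Theta(n\log^2 n)$ for maximum degree 3 and $\Theta(n\log n)$ for planar graphs. When edges are inserted, a polynomial online algorithm is optimal on every instance. When edges are deleted, not knowing the future costs a polynomial factor: on planar graphs of maximum degree 3, the best randomized online algorithm uses $\Theta(n^{3/2})$ cycles in expectation against an oblivious adversary.
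\end{abstract}

\section{Introduction}
\label{sec:intro}

The rings of a molecule are often described by a minimum cycle basis of its graph. A molecular dynamics simulation produces a sequence of graphs on the same atoms, called a trajectory, and each graph may have many minimum cycle bases. To tell real structural changes from arbitrary choices, Aboulfath, Watel, Weisser, Mautor and Barth~\cite{source} introduced \MMCBI: choose one minimum cycle basis per graph so that as many cycles as possible are common to all the bases. They proved it polynomial for two graphs and NP-hard for three.

The intersection describes the rings that never change. The whole trajectory is described by the \emph{union} of the bases, whose cycles are the ones grouped into classes in~\cite{polygraph}. How large must this union be? One edge can renew an entire basis. The minimum cycle bases of $K_{2,n-2}$ consist of squares, and once its two hubs are joined they consist of triangles. So, even if $m$ edges appear one by one and none disappears, a step-by-step count only gives the bound $O(m^2)$.

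We call \MCBU{} the problem of minimizing the union. We study it on \emph{monotone} trajectories, in which bonds only form or only break.

\textbf{Our contributions.}
We first show that, when edges are inserted, preferring old cycles solves \MCBU{} online. The same bases solve \MMCBI{} on every time window at once. Our main result is the worst-case value of the optimum, up to a constant factor, for all $n\le m\le\binom n2$. In particular, if a graph of maximum degree 3 is built edge by edge, an exact minimum cycle basis can be kept with $O(n\log^2n)$ changes in total, and both logarithms are necessary even when the sequence is known in advance.

Reversing time does not change the optimum, but it changes what can be done online. Under deletions, every online algorithm can be forced to use $\Omega(n^{3/2})$ cycles on an instance where $O(n)$ suffice. A random tie-breaking rule matches this bound on planar graphs of bounded degree. It is within a factor $O(\log n)$ of it on all graphs of bounded degree. Table~\ref{tab:results} lists the bounds.

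\begin{table}[ht]
\centering
\caption{Worst-case number of distinct cycles along a monotone trajectory with $n$ vertices. The maximum degree $\Delta$, when fixed, is at least 3. The last column gives expected values for randomized algorithms against an oblivious adversary.}
\label{tab:results}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lcc}
\toprule
Graphs & Optimum, and online insertions & Online deletions\\
\midrule
$\le m$ edges, $m\ge n$ & $\Theta\big(n\log^2n+\frac{m\log n}{\log(2m/n)}\big)$ & $O(n\sqrt m\log^3n)$\\[2pt]
$\Delta$ fixed & $\Theta(n\log^2n)$ & $\Omega(n^{3/2})$, $O(n^{3/2}\log n)$\\[2pt]
planar, $\Delta$ fixed & $\Theta(n\log n)$ & $\Theta(n^{3/2})$\\
\midrule
& Theorems~\ref{th:opt} to~\ref{th:lower} & Theorems~\ref{th:online} and~\ref{th:onlinelower}\\
\bottomrule
\end{tabular}
\end{table}

We know of no earlier bounds on this union. For a single graph, bounds on the length of a minimum cycle basis are surveyed in~\cite{survey}, and the union of \emph{all} the minimum cycle bases can have exponential size~\cite{vismara,ruth}. The closest dynamic work is that of Gupta, Talwar and Wieder~\cite{gtw}. They maintain a basis of a fixed matroid of rank $r$ on a ground set $E$ during $T$ steps, with competitive ratio $O(\log|E|\log(rT))$. Here the matroid changes with the graph, and the main task is to estimate the optimum itself. The standard tools that we borrow are credited where they are used.

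Section~\ref{sec:def} contains the definitions. Section~\ref{sec:upper} gives the optimal algorithm and the upper bounds, and Section~\ref{sec:lower} the matching constructions. Section~\ref{sec:online} deals with online deletions.

\section{Formal Definitions}
\label{sec:def}

Graphs are simple and unweighted unless stated otherwise. A \emph{cycle} is an elementary cycle, seen as a set of edges and as a vector over $\mathbb Z/2\mathbb Z$.\footnote{In~\cite{source}, every even subgraph is called a cycle. The two conventions give the same minimum cycle bases.} The cycles of $G$ span a space whose dimension $\nu(G)$ is the number of edges, minus the number of vertices, plus the number of components. We write $\mcb G$ for the set of cycle bases of minimum total length. Logarithms written $\log$ are in base 2.

\begin{problem}[\MCBU]
Given graphs $G_1,\dots,G_k$ on the same $n$ vertices, choose $B_i\in\mcb{G_i}$ for every $i$ so as to minimize the \emph{cost} $|\bigcup_iB_i|$.
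\end{problem}

The minimum cost is denoted by $\opt$. We always assume $G_1\subseteq\dots\subseteq G_k$, and we let $G_0$ be the edgeless graph. The graph $G_k$ has at most $m$ edges and maximum degree $\Delta$. As in~\cite{source}, $\gamma$ is the largest length of a cycle in a minimum cycle basis of some $G_i$. A cycle is \emph{born at $i$} if it lies in $G_i$ but not in $G_{i-1}$.

An \emph{online} algorithm outputs the basis of a graph before seeing the next graph. It receives $G_1,\dots,G_k$ in this order in the case of \emph{insertions}, and in the reverse order in the case of \emph{deletions}. The adversary is \emph{oblivious}: the trajectory does not depend on the random choices of the algorithm.

Let $Z_l(G)$ be the span of the cycles of $G$ of length at most $l$, and let $Q_l(G)=Z_l(G)/Z_{l-1}(G)$. An \emph{$l$-cycle} is a cycle of length $l$. The next two lemmas are classical and are proved in Appendix~\ref{app}.

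\begin{lemma}\label{lem:char}
A set $B$ of cycles of $G$ belongs to $\mcb G$ if and only if, for every $l$, the $l$-cycles of $B$ form a basis of $Q_l(G)$.
\end{lemma}

\begin{lemma}\label{lem:edge}
If an edge $e$ lies on a cycle of $G$, then every $B\in\mcb G$ contains a shortest cycle through $e$.
\end{lemma}

Let $\prec$ be a total order on the cycles of $G_k$ in which shorter cycles come first. The \emph{greedy basis} $B_\prec(G_i)$ consists of the cycles of $G_i$ that are not spanned by the cycles of $G_i$ preceding them. It is a minimum cycle basis by Lemma~\ref{lem:char}.

\begin{lemma}\label{lem:hered}
If $i\le j$, $c\in B_\prec(G_j)$ and $c\subseteq G_i$, then $c\in B_\prec(G_i)$.
\end{lemma}
\begin{proof}
The cycles preceding $c$ in $G_i$ are among those preceding it in $G_j$.\qed
\end{proof}

Hence the greedy bases containing a given cycle are consecutive, and the first one is the basis of the graph where the cycle is born. The cost of greedy bases therefore equals the number of times a cycle enters the basis. All our upper bounds apply to that number too.

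\section{Optimal Algorithm and Upper Bounds}
\label{sec:upper}

Number the edges $e_1,e_2,\dots$ so that each $E(G_i)$ is an initial segment. The \emph{seniority order} compares cycles by length, and then by $\sum_{e_j\in c}2^j$. We set
\[
\beta_{i,l}=\dim Z_l(G_i)-\dim\big(Z_l(G_{i-1})+Z_{l-1}(G_i)\big),
\qquad N_l=\sum_{i=1}^k\beta_{i,l}.
\]
The $\beta_{i,l}$ count the generators of the two-parameter persistence module $Z_l(G_i)$ in the sense of~\cite{cz}, although we need nothing from that theory.

\begin{theorem}\label{th:opt}
For nested graphs, the greedy bases $B_1,\dots,B_k$ of the seniority order have cost $\opt=\sum_lN_l$. Under insertions, they can be computed online in polynomial time. Moreover, for all $a\le b$, the set $B_a\cap\dots\cap B_b$ is an optimal solution of \MMCBI{} for $G_a,\dots,G_b$.
\end{theorem}
\begin{proof}
The $l$-cycles of $G_{i-1}$ span a subspace of codimension $\beta_{i,l}$ in $Q_l(G_i)$. By Lemma~\ref{lem:char}, every minimum cycle basis of $G_i$ has at least $\beta_{i,l}$ cycles of length $l$ born at $i$. Thus $\opt\ge\sum_lN_l$. The basis $B_i$ has exactly $\beta_{i,l}$ such cycles, because the $l$-cycles of $G_{i-1}$ precede the other $l$-cycles. By Lemma~\ref{lem:hered}, a cycle of the union born at $i$ belongs to $B_i$. The cost is therefore $\sum_lN_l$.

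The basis $B_i$ is the unique minimum weight cycle basis of $G_i$ when $e_j$ has weight $2^{|E(G_i)|+1}+2^j$. These weights do not depend on later graphs, and Horton's algorithm~\cite{horton} finds this basis in polynomial time.

Finally, Lemma~\ref{lem:hered} gives $B_a\cap\dots\cap B_b=\{c\in B_b: c\subseteq G_a\}$. The $l$-cycles of this set form a basis of the image of $Z_l(G_a)$ in $Q_l(G_b)$. The $l$-cycles of any feasible solution of \MMCBI{} are independent vectors of that image, so they are not more numerous.\qed
\end{proof}

Let $\varphi_l$ be the maximum of $\nu(H)$ over the subgraphs $H$ of $G_k$ with no cycle shorter than $l$. We compare $N_l$ with $\varphi_l$ by means of a greedy spanner~\cite{spanner}. A similar girth argument is used for online Steiner forests in~\cite{aab}.

\begin{lemma}\label{lem:girth}
For every $l\ge3$, we have $N_l\le\varphi_l$. In addition, a minimum cycle basis of any $G_i$ has at most $\varphi_l$ cycles of length at least $l$.
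\end{lemma}
\begin{proof}
Call an edge \emph{short} if it is the last edge of some cycle of length less than $l$, and choose one such cycle for each short edge. Let $H$ be $G_k$ without its short edges. It has no cycle shorter than $l$. Let $s_i$ be the number of short edges in $E(G_i)\setminus E(G_{i-1})$. The ends of a short edge are connected by earlier edges, so by induction $H\cap G_i$ and $G_i$ have the same components. Hence
\begin{equation}\label{eq:nu}
\nu(G_i)-(s_1+\dots+s_i)=\nu(H\cap G_i)\le\varphi_l.
\end{equation}
The $s_i$ chosen cycles born at $i$ lie in $Z_{l-1}(G_i)$. Their last edges are distinct and outside $G_{i-1}$, so they are independent modulo $Z_l(G_{i-1})$. It follows that
\[
\beta_{i,l}\le\dim Z_l(G_i)-\dim Z_l(G_{i-1})-s_i .
\]
Summing over $i$ and using \eqref{eq:nu} gives $N_l\le\varphi_l$. The chosen cycles also show that $\dim Z_{l-1}(G_i)\ge s_1+\dots+s_i$. The second claim follows from \eqref{eq:nu} and Lemma~\ref{lem:char}.\qed
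\end{proof}

\begin{lemma}\label{lem:moore}
Let $3\le l\le n$ and $t=\lfloor(l-1)/2\rfloor$. Then $\varphi_l\le1+\frac n2(n^{1/t}-1)$, which is $O(n\log n/l)$ when $t\ge\ln n$. If $G_k$ is planar, then $\varphi_l\le2n/(l-2)$.
\end{lemma}
\begin{proof}
We may assume $\varphi_l\ge1$. Take a spanning subgraph attaining $\varphi_l$ and connect its components with bridges. The result has $n-1+\varphi_l$ edges, and average degree $d=2+2(\varphi_l-1)/n$. By~\cite{ahl}, a graph with average degree $d\ge2$ and girth at least $2t+1$ has at least $1+d\sum_{j<t}(d-1)^j\ge(d-1)^t$ vertices. This gives the first bound. When $t\ge\ln n$, we have $n^{1/t}-1\le2\ln n/t$. In the planar case there are $\varphi_l+1$ faces, each of length at least $l$, so $l(\varphi_l+1)\le2(n-1+\varphi_l)$.\qed
\end{proof}

\begin{theorem}\label{th:upper}
For nested graphs and $n\le m\le\binom n2$,
\[
\opt=O\Big(n\log^2n+\frac{m\log n}{\log(2m/n)}\Big).
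\]
If $G_k$ is planar, then $\opt=O(n\log n)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:opt} and Lemma~\ref{lem:girth}, $\opt\le\sum_{l=3}^n\varphi_l$. The planar bound follows from Lemma~\ref{lem:moore}. In general, let $d=2m/n$ and $t_0=2\ln n/\ln d$, and split the lengths according to $t=\lfloor(l-1)/2\rfloor$. Those with $t\le t_0$ contribute $O(mt_0)$, as $\varphi_l\le m$. Those with $t_0<t<\ln n$ satisfy $n^{1/t}\le\sqrt d$, and contribute $O(n\sqrt d\log n)=O(m\log n/\sqrt d)=O(mt_0)$. The others contribute $O(\sum_ln\log n/l)=O(n\log^2n)$.\qed
\end{proof}

\section{Tightness of the Bounds}
\label{sec:lower}

Our constructions force many basis cycles through one path, and then shorten that path one unit at a time.

A \emph{chain of order $K$} is a path $y_0y_1\dots y_{3K+1}$. Its \emph{shortcuts} are the edges $y_{3a-2}y_{3a}$ for $1\le a\le K$. The inner vertices of a chain never receive any other edge. Apart from the triangles of the shortcuts, a cycle that meets these vertices \emph{traverses} the chain from end to end, using between $2K+1$ and $3K+1$ edges.

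A trajectory is built in \emph{phases}. A phase first inserts some edges, including new chains of a common order $K$ without their shortcuts. It designates a set $P$ of present edges outside the chains, called its \emph{probes}. Then come $K$ \emph{rounds}, and round $a$ inserts the $a$-th shortcut of every chain of the phase. Edges are inserted one at a time. The phase is \emph{good} if, before each round, the following holds for each probe: it lies on a cycle, and every shortest cycle through it traverses a chain of the phase and contains no other probe of the phase.

\begin{lemma}\label{lem:phase}
If all phases are good, then $\opt$ is at least the sum of $K|P|$ over the phases.
\end{lemma}
\begin{proof}
Fix a solution and a phase. By Lemma~\ref{lem:edge}, before each round the basis contains a shortest cycle through each probe. Different probes give different cycles. Each of these cycles traverses a chain of the phase, and the round provides a shorter cycle through the same probe. So one probe gives cycles of $K$ different lengths. All these $K|P|$ cycles are born during the phase, so none is counted in another phase.\qed
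\end{proof}

Phases stay good when disjoint copies of a construction are built one after another. A construction on $n_0\le n$ vertices thus extends to $n$ vertices, by taking $\lfloor n/n_0\rfloor$ copies and isolated vertices. The bound per vertex loses at most a factor~2.

\begin{theorem}\label{th:planar}
For all large $n$, there are nested planar graphs on $n$ vertices with $\Delta=3$ and $\opt=\Omega(n\log n)$.
\end{theorem}
\begin{proof}
Start with $q$ disjoint paths, called \emph{rows}. Row $i$ has vertices $(i,x)$ for $0\le x\le3^q$. There is one phase for each power $L$ of 3 with $20q\le L<3^q$, in decreasing order. Phase $L$ does the following, for $0<x<3^q$.
\begin{itemize}
\item If $x$ is a multiple of $L$ but not of $3L$, it inserts \emph{column} $x$. This consists of the edges $(i,x+\varepsilon_i)(i+1,x+\varepsilon_i)$ for $1\le i<q$, where $\varepsilon_i=i\bmod2$.
\item If $x\equiv L\pmod{3L}$, it inserts a chain of order $K=\lfloor L/6\rfloor$ from $(1,x)$ to $(1,x+L)$. The $q$ edges $(i,x+1)(i,x+2)$ are probes.
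\end{itemize}
Each row vertex receives at most one new edge overall, so $\Delta=3$. The intervals $[x,x+L]$ of the chains are nested or disjoint. The chains can thus be drawn above the first row, and the graph is planar.

During phase $L$, call \emph{segment} the part of a row between positions $aL+1$ and $(a+1)L$, for an integer $a$. It has $L-1$ edges, its inner vertices have degree 2, and it contains at most one probe. Consider the probe $(i,x+1)(i,x+2)$. Follow its segment, climb along column $x+L$, traverse the chain and come down along column $x$. This cycle has length at most $(L-1)+4q+(L/2+1)<2(L-1)$. So a shortest cycle through the probe contains only one segment, and only one probe. Once the segments are removed, the chain is the only connection between columns $x$ and $x+L$. The phase is therefore good.

There are $q-O(\log q)$ phases. Each has $K|P|=\lfloor L/6\rfloor\,q3^q/(3L)=\Omega(q3^q)$ and uses at most $3^q/6$ new vertices. We get $O(q3^q)$ vertices and $\opt=\Omega(q^23^q)$. It remains to take the largest $q$ that fits in $n$ vertices.\qed
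\end{proof}

For the second logarithm, a probe on a segment of length $L$ must give $L\log n$ cycles instead of $L$. All the cycles through it must then have length $\Omega(L\log n)$, and this must hold for $\Omega(\log n)$ successive values of $L$ on the same vertices. We obtain this with lifts of voltage graphs~\cite{gt}.

Let $X$ be a multigraph, called the \emph{base}. Each edge is oriented and carries an element of a free group $F$, its \emph{voltage}. The voltage of a walk is the product of the voltages of its edges, inverted on edges used backwards. Given a homomorphism $\pi$ from $F$ to a finite group $\Gamma$, the \emph{lift} has vertex set $V(X)\times\Gamma$. For each edge from $u$ to $v$ with voltage $w$ and each $z\in\Gamma$, it has an edge between $(u,z)$ and $(v,z\pi(w))$. A closed walk with voltage $w$ lifts to closed walks if and only if $\pi(w)=1$. We choose $\pi$ with a standard lemma, in the spirit of~\cite{margulis,bourabee}, which is proved in Appendix~\ref{app}.

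\begin{lemma}\label{lem:quotient}
Let $F$ be free of rank $\rho$, and let $W\subseteq F\setminus\{1\}$ be a nonempty set of words of length at most $\mu$. There is a homomorphism $\pi$ from $F$ to a group of order $(2\rho\mu|W|)^{O(1)}$ such that $1\notin\pi(W)$.
\end{lemma}

Fix an integer $R\ge1$. A \emph{gadget of size $b$} uses its own free generators $g,h_1,\dots,h_b$ of $F$, which appear in no other voltage. It consists of $2b+1$ edges of the base:
\begin{itemize}
\item for each $j\le b$, a \emph{winding link} with voltage $h_j$;
\item for each $j\le b$, a \emph{probe link} with voltage $h_j^Rgh_j^{-R}$;
\item one \emph{chain link} with voltage $g$.
\end{itemize}
Each phase will insert the lift of one gadget. The lifts of the probe links are its probes, and each lift of the chain link is replaced by a chain.

\begin{lemma}\label{lem:word}
Fix a gadget, and let a cycle of the lift project to a closed walk whose voltage is trivial in $F$. Suppose that this walk uses a probe link, and uses winding links fewer than $4R$ times. Then it uses winding links at least $2R$ times, and it uses the chain link at least as many times as all the probe links together.
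\end{lemma}
\begin{proof}
Concatenate the words of the edges of the walk. Each use of a probe link or of the chain link gives one letter $g^{\pm1}$, and no other edge gives one. Reducing the word to the empty word pairs these letters. Paired letters are inverse, and the subword between them is trivial. As the whole word is trivial, so is the subword on their other side, read cyclically.

Consider a use of probe link $j$, which reads $h_j^Rg^{\pm1}h_j^{-R}$, and the use paired with it. Removing both leaves two arcs of the walk. The exponent sum of $h_j$ is $\pm1$ on winding link $j$ and 0 on every other edge. There are three cases.
\begin{itemize}
\item The partner is probe link $j$. It is used in the opposite direction and the arcs have trivial voltage. Both uses then lift to the same edge, which is impossible in a cycle.
\item The partner is a probe link $j'\ne j$. The arcs have voltages $h_j^Rh_{j'}^{-R}$ and $h_{j'}^Rh_j^{-R}$. Each of them uses winding links at least $2R$ times, contrary to the hypothesis.
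\item The partner is the chain link. The arcs have voltages $h_j^R$ and $h_j^{-R}$, so each uses winding link $j$ at least $R$ times.
\end{itemize}
Only the last case occurs, and distinct uses have distinct partners.\qed
\end{proof}

\begin{theorem}\label{th:lower}
For all large $n$, there are nested graphs on $n$ vertices with $\Delta=3$ and $\opt=\Omega(n\log^2n)$. For $n\le m\le\binom n2$, there are nested graphs on $n$ vertices with at most $m$ edges and $\opt=\Omega(n\log^2n+m\log n/\log(2m/n))$.
\end{theorem}
\begin{proof}
\emph{The construction for $\Delta=3$.}
Let $r\ge1$, $R=500r$ and $\Lambda=10^{2r}$. The base starts as a path on $0,1,\dots,\Lambda$ with trivial voltages, called the \emph{spine}. There are $r$ phases, indexed by $L=10^r,10^{r-1},\dots,10$. Phase $L$ divides the spine into $b=\Lambda/(10L)$ \emph{blocks}. Block $j$ has nine \emph{sites} $x_{j,s}=(10(j-1)+s)L$, for $1\le s\le9$. The phase adds a gadget of size $b$ and $b-1$ \emph{tree links}, placed as follows (Figure~\ref{fig:block}):
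\begin{itemize}
\item winding link $j$ goes from $x_{j,1}$ to $x_{j,2}$, and probe link $j$ from $x_{j,3}$ to $x_{j,4}$;
\item the chain link goes from $x_{1,5}$ to $x_{1,6}$, and its chains have order $K=RL/2$;
\item for $j\ge2$, a tree link with trivial voltage joins $x_{j,7}$ to $x_{\lfloor j/2\rfloor,\,8+(j\bmod2)}$.
\end{itemize}
The sites of phase $L$ are multiples of $L$ but not of $10L$. The links of all phases thus form a matching. The base is simple with maximum degree 3, and the same holds for its lift with the chains and their shortcuts.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.1cm,v/.style={circle,fill,inner sep=1.3pt}]
\draw (0.3,0)--(9.7,0);
\foreach \s in {1,...,9} \node[v,label=below:{$x_{j,\s}$}] (x\s) at (\s,0) {};
\draw[->] (x1) to[bend left=70] node[above]{$h_j$} (x2);
\draw[->] (x3) to[bend left=70] node[above]{$h_j^Rgh_j^{-R}$} (x4);
\draw[->,dashed] (x5) to[bend left=70] node[above]{$g$} (x6);
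\draw (x7)--++(0,0.5) node[above]{$\lfloor j/2\rfloor$};
\draw (x8)--++(0,0.5) node[above]{$2j$};
\draw (x9)--++(0,0.5) node[above]{$2j+1$};
\end{tikzpicture}
\caption{Block $j$. The dashed chain link is present only for $j=1$. The vertical tree links lead to the indicated blocks, when these exist.}
\label{fig:block}
\end{figure}

During phase $L$, call \emph{segment} the part of the spine between two consecutive multiples of $L$. Its inner vertices have degree 2. Let $W$ collect, over all phases, the nontrivial voltages of the walks made of at most $8R$ segments and links present in that phase. Then $|W|\le r(\Lambda+1)3^{8R+1}=2^{O(r)}$. These words have length $O(r^2)$, and $F$ has rank at most $\Lambda$. We take $\pi$ from Lemma~\ref{lem:quotient}, so that $|\Gamma|=2^{O(r)}$. The same $\pi$ is used in every phase, and the lift of the spine is inserted first.

\emph{Every probe of phase $L$ lies on a cycle shorter than $4RL$.}
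The tree links of the phase arrange the blocks in a binary tree of depth less than $7r$. So any site of block $j$ is joined to any site of block 1 by a walk of spine edges and tree links, of length at most $7r(8L+1)\le63rL$. Winding link $j$ and the segment under it form a closed walk $T_j$ at $x_{j,1}$, with length $L+1$ and voltage $h_j$.

Take probe link $j$, go to $x_{j,1}$ along the spine, and follow $T_j$ $R$ times. Go to $x_{1,6}$, take the chain link backwards, and return to $x_{j,1}$. Follow $T_j$ backwards $R$ times and go to $x_{j,3}$. This closed walk has voltage
\begin{equation}\label{eq:relation}
(h_j^Rgh_j^{-R})\,h_j^R\,g^{-1}\,h_j^{-R}=1 .
\end{equation}
Its lifts are therefore closed. As $L\ge10$ and $R=500r$, their length is at most
\[
1+5L+2R(L+1)+126rL+(3K+1)\le3.7RL+132rL<4RL .
\]
Each lift of probe link $j$ is used exactly once by one of these closed walks, which then contains a cycle through it.

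\emph{Phase $L$ is good.}
Let $c$ be a shortest cycle through a probe before some round. It consists of whole lifted segments and links, a chain being counted as a link. No two links are adjacent, so $c$ has at least as many segments as links. Since $|c|<4RL$, it has fewer than $4R$ segments, and hence fewer than $4R$ links. The voltage of its projection is in the kernel of $\pi$, so it is trivial by the choice of $W$.

Apply Lemma~\ref{lem:word} to the gadget of the phase. The cycle $c$ has at least $2R$ links, and therefore at least $2RL$ edges in its segments. Traversing a chain of the phase takes more than $RL$ edges, so $c$ traverses at most one. By the same lemma, $c$ has exactly one chain and one probe of the phase.

\emph{The count.}
Each phase has $K|P|=(RL/2)\,b\,|\Gamma|=25r\Lambda|\Gamma|$. Lemma~\ref{lem:phase} gives $\opt\ge25r^2\Lambda|\Gamma|$. The number of vertices is
\[
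n_0=|\Gamma|\Big(\Lambda+1+\sum_L\tfrac32RL\Big)=O(\Lambda|\Gamma|)=2^{O(r)} .
\]
Thus $\opt=\Omega(r^2n_0)$. We can choose $r=\Omega(\log n)$ with $n_0\le n$, and disjoint copies prove the first claim.

\emph{Denser graphs.}
The first claim, applied to $\lfloor n/2\rfloor$ of the vertices, gives $\Omega(n\log^2n)$ with at most $n$ edges. Let $\delta=\lfloor m/n\rfloor$. If $\delta<\log n$, this term dominates and we are done. Otherwise, it remains to obtain $\Omega(m\log n/\log\delta)$.

Let $R$ be even with $6\le R\le\delta$. We use one phase with $K=R/2$. The base has a single vertex, and its loops form a gadget of size $b=\delta R/2\le\delta^2$. Let $W$ be the set of nontrivial voltages of walks with at most $4R$ links. Lemma~\ref{lem:quotient} gives $|\Gamma|=\delta^{O(R)}$. The voltages of the links and their inverses are nontrivial and pairwise distinct. By the choice of $W$, so are their images in $\Gamma$, and the lift is simple.

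By \eqref{eq:relation}, each probe lies on a cycle of length at most $1+2R+(3K+1)<4R$. A shortest cycle through it has trivial voltage, and Lemma~\ref{lem:word} applies. That cycle has at least $2R$ winding edges, and each chain takes more than $R$ edges. It thus has exactly one chain and one probe, and the phase is good.

The graph has $n_0=(1+3R/2)|\Gamma|$ vertices and $(\delta R+2R+1)|\Gamma|\le\delta n_0$ edges, and $K|P|=\delta R^2|\Gamma|/4=\Omega(\delta Rn_0)$. We have $n_0\le\delta^{CR}$ for an absolute constant $C\ge1$. Let $R$ be the largest even integer not exceeding $\log n/(C\log\delta)$, so that $R\le\delta$. If $R\ge6$, disjoint copies have at most $m$ edges and give $\opt=\Omega(mR)$, as required. If $R<6$, then $\log n/\log\delta=O(1)$. Any graph with $m$ edges then suffices, as its bases have at least $m-n=\Omega(m)$ cycles.\qed
\end{proof}

\section{Case of Online Deletions}
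\label{sec:online}

Under deletions, the seniority order prefers the cycles that will last longest, and these are unknown. We replace it by a \emph{random order}. On receiving $G_k$, draw independent exponential variables $\xi_e$ of mean 1 for its edges, and set $\xi(c)=\sum_{e\in c}\xi_e$. Order the cycles by increasing length, and then by decreasing $\xi(c)$. Almost surely there is no tie. The algorithm outputs the greedy bases. Each is a minimum weight cycle basis for the real weights $M-\xi_e$, where $M>\sum_e\xi_e$.

Exponential perturbations are a known way to stabilize an optimum~\cite{kv}. We use them in the following form.

\begin{lemma}\label{lem:perturb}
Fix a matroid whose elements are cycles, and a set $S$ of edges. Let $D$ be the independent set of maximum total $\xi$-weight, and let $f$ be its weight. Let $f'$ be the maximum weight of an independent set of cycles avoiding $S$. The expected number of cycles of $D$ that meet $S$ is at most $\Ex[f-f']$.
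\end{lemma}
\begin{proof}
Suppose first that $S=\{e\}$, and fix all the variables except $x=\xi_e$. Then $f$ is a maximum of finitely many affine functions of $x$. Except at finitely many points, its slope $\sigma(x)$ is the number of cycles of $D$ through $e$. Integration by parts gives
\[
\int_0^\infty\sigma(x)\exp(-x)\,dx=\int_0^\infty\big(f(x)-f(0)\big)\exp(-x)\,dx ,
\]
and the claim follows from $f(0)\ge f'$.

In general, take the edges of $S$ one at a time, deleting from the matroid the cycles through the current edge. The maximum weight independent set is given by the greedy algorithm. As in Lemma~\ref{lem:hered}, a cycle of $D$ stays in it until the cycle is deleted. We apply the first case at each step, and the bounds telescope.\qed
\end{proof}

\begin{theorem}\label{th:online}
Under deletions chosen by an oblivious adversary, the expected cost of the random order is $O(\log n+\gamma\log\Delta)\cdot\opt$, for $\Delta\ge2$. It is also $O(n\sqrt m\log^3n)$ for $n\le m\le\binom n2$. If $\Delta$ is bounded, it is $O(n^{3/2}\log n)$. If in addition $G_k$ is planar, it is $O(n^{3/2})$.
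\end{theorem}
\begin{proof}
Fix a length $l$ that occurs in $G_k$, and let $Y$ be the maximum of $\xi(c)$ over the $l$-cycles. There are at most $n\Delta^l$ of them, and $\Ex[\exp(\xi(c)/2)]=2^l$ for each. By Jensen's inequality, $\Ex[Y]\le2\ln n+2l\ln(2\Delta)$.

Let $f_i$ be the maximum weight of a set of $l$-cycles of $G_i$ that is independent in $Q_l(G_i)$. It is attained by the $l$-cycles of the greedy basis $B_i$. Let $f_i'$ be the same maximum restricted to cycles of $G_{i-1}$, independence still being taken in $Q_l(G_i)$. A cycle of the union born at $i$ belongs to $B_i$ and meets $E(G_i)\setminus E(G_{i-1})$. By Lemma~\ref{lem:perturb}, the expected number of $l$-cycles in the union is at most $\sum_i\Ex[f_i-f_i']$.

Let $d_i=\dim Q_l(G_i)$. The natural map $Q_l(G_{i-1})\to Q_l(G_i)$ has rank $d_i-\beta_{i,l}$, so its kernel has dimension $\kappa_i=d_{i-1}-d_i+\beta_{i,l}$. A set that is independent in $Q_l(G_{i-1})$ becomes independent in $Q_l(G_i)$ after at most $\kappa_i$ of its cycles are removed. Hence $f_i'\ge f_{i-1}-\kappa_iY$. As $f_0=d_0=0$ and $f_k\le d_kY$,
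\[
\sum_{i=1}^k(f_i-f_i')\le f_k+Y\sum_{i=1}^k\kappa_i\le Y\Big(d_k+\sum_{i=1}^k\kappa_i\Big)=YN_l .
\]
The union thus has $O(\log n+l\log\Delta)\,N_l$ cycles of length $l$ in expectation. Summing over $l\le\gamma$ and using Theorem~\ref{th:opt} proves the first claim.

For the other claims, we count long cycles separately. The trajectory has at most $m$ distinct graphs with at least one edge. By the two parts of Lemma~\ref{lem:girth}, for any threshold $\lambda\ge3$, the expected cost is at most
\[
\sum_{3\le l<\lambda}O(\log n+l\log\Delta)\,\varphi_l\;+\;m\varphi_\lambda .
\]
In general, take $\lambda=\lceil\sqrt m\rceil$. Use $\varphi_l\le m$ for $l<2\ln n+2$ and Lemma~\ref{lem:moore} beyond. The result is $O(m\log^3n+n\sqrt m\log^2n)=O(n\sqrt m\log^3n)$. If $\Delta$ is bounded, we can take $m=O(n)$, and then $\varphi_l=O(n\log n/l)$ for all $l$. With $\lambda=\lceil\sqrt n\rceil$, we get $O(n^{3/2}\log n)$. If $G_k$ is also planar, then $\varphi_l=O(n/l)$ and we get $O(n^{3/2})$.\qed
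\end{proof}

\begin{theorem}\label{th:onlinelower}
For every randomized online algorithm and all large $n$, there is a sequence of single edge deletions in a planar graph with $n$ vertices and $\Delta=3$ such that $\opt=O(n)$, $\gamma=O(\sqrt n)$, and the expected cost of the algorithm is $\Omega(n^{3/2})$.
\end{theorem}
\begin{proof}
Take two paths $u_1\dots u_{2q}$ and $v_1\dots v_{2q}$, and join $u_j$ to $v_j$ by a \emph{rung}. For $j>q$, the rung is a path of length $8q$, and is called \emph{long}. For $j\le q$, it is a \emph{necklace}, as in the usual example of a graph with many minimum cycle bases~\cite{vismara,ruth}. A necklace has $q$ disjoint squares in series, each entered and left at opposite corners, and $q+1$ connecting edges. A path crossing it has length $3q+1$ and uses one of the two \emph{sides} of each square.

The graph is planar, with $\Delta=3$ and $12q^2+3q$ vertices. We take $q$ as large as possible and add isolated vertices. Every cycle is a square or crosses exactly two rungs, so $\gamma=O(q)$.

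Process the necklaces in the order $a=q,q-1,\dots,1$. For each square of necklace $a$ in turn, choose a side uniformly at random and delete one of its edges. After the last square, delete the edge of the necklace incident to $u_a$.

Consider the graph just before a square of necklace $a$ is processed, and a long rung $j$. The cycles through rungs $j$ and $a$ have length $11q+1+2(j-a)<15q$. Those through rung $j$ and another remaining necklace are longer, and those through two long rungs have length more than $16q$. By Lemma~\ref{lem:edge}, the current basis contains $q$ distinct cycles crossing necklace $a$, one per long rung. Each uses a side of the square, chosen before the random draw, and is destroyed with probability $1/2$. There are $q^2$ squares and no cycle is destroyed twice. The expected cost is thus at least $q^3/2$. By averaging, this holds for some fixed choice of the sides.

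It remains to bound $\opt$. Let $\mathcal F$ contain the $q^2$ squares and, for each pair of rungs, the cycle crossing them that uses only sides that are never chosen. Let $c$ cross two rungs in some graph $G$ of the trajectory. The corresponding cycle of $\mathcal F$ lies in $G$, has the same length as $c$, and differs from $c$ by a sum of squares of $G$. So every $Z_l(G)$ is spanned by cycles of $\mathcal F$ that lie in $G$ and have length at most $l$. By Lemma~\ref{lem:char}, $\mathcal F$ contains a minimum cycle basis of $G$. Hence $\opt\le q^2+\binom{2q}2\le3q^2$.\qed
\end{proof}

On these instances the ratio is $\Omega(\sqrt n)=\Omega(\log n+\gamma\log\Delta)$, which matches the first bound of Theorem~\ref{th:online}.

\section{Concluding remarks}

One insertion can replace a whole minimum cycle basis, yet building a graph from nothing needs only polylogarithmically many replacements per edge. Unit lengths are essential for this. Give weight $3q$ to the edges of $K_{2,q}$, with $q\ge2$, and join its hubs by a chain of order $q$ with unit weights. The argument of Lemma~\ref{lem:phase} then forces $q^2$ cycles with $O(q)$ edges.

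For online deletions, a gap of a factor $\log n$ remains on graphs of bounded degree, and a larger gap on denser graphs. We also do not know whether a deterministic algorithm can achieve the $O(n^{3/2})$ bound of Theorem~\ref{th:online}. Finally, our results do not cover trajectories in which bonds both form and break. Bounding the union in terms of the number of changes of direction would be a natural next step.

\appendix

\section{Proofs of Lemmas~\ref{lem:char}, \ref{lem:edge} and~\ref{lem:quotient}}
\label{app}

\begin{proof}[of Lemma~\ref{lem:char}]
Let $B$ be a cycle basis with $b_l$ cycles of length at most $l$. Its total length is $\sum_{l\ge0}(\nu(G)-b_l)$, and $b_l\le\dim Z_l(G)$. Extending a basis of $Z_{l-1}(G)$ to a basis of $Z_l(G)$ by $l$-cycles, for each $l$ in turn, gives equality for all $l$. So $B$ is minimum if and only if, for every $l$, its cycles of length at most $l$ form a basis of $Z_l(G)$. This is equivalent to the stated condition.\qed
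\end{proof}

\begin{proof}[of Lemma~\ref{lem:edge}]
Let $c$ be a shortest cycle through $e$. By Lemma~\ref{lem:char}, it is a sum of cycles of $B$ of length at most $|c|$. One of them contains $e$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:quotient}]
The matrices
$A=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and
$B=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$
freely generate a subgroup of $\mathrm{SL}_2(\mathbb Z)$~\cite{sanov}. The conjugates $A^jBA^{-j}$, for $1\le j\le\rho$, thus freely generate a copy of $F$. In this copy, each $w\in W$ is a product of at most $(2\rho+1)\mu$ matrices $A^{\pm1}$ and $B^{\pm1}$. So $w-I$ has a nonzero entry, of absolute value at most $3^{(2\rho+1)\mu}+1$.

Choose one such entry for each $w$. Together, they have $s=O(\rho\mu|W|)$ prime divisors. One of the first $s+1$ primes, say $p$, divides none of them, and $p=O((s+1)^2)$. Reduction modulo $p$ maps no element of $W$ to the identity, and $|\mathrm{SL}_2(\mathbb Z/p\mathbb Z)|\le p^3$.\qed
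\end{proof}

\end{document}
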